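# BALANCE THE MINIMA: SAFE CUTOFFS AND LOSSLESS SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose $Q$ is a random success probability, and the claim $\mathbb EQ>p$ is to be certified by thresholding the mean of a nonincreasing score $\phi(Q)$. The main theorem of *Certify the Event* identifies the largest safe cutoff with the convex envelope of $\phi$ at $p$. It also shows that a law on at most two points attains this cutoff, and that only strictly decreasing affine scores are lossless. We prove the whole theorem from one identity. Add a linear term to the score until its minima on the two sides of $p$ agree. The score then splits into a line and a nonnegative remainder, and each assertion follows by taking expectations. The only analytic inputs are the extreme and intermediate value theorems on an interval. The same identity bounds, from above and below, how much a nonaffine score loses.

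## 1 INTRODUCTION

A cutoff on a mean score can make two kinds of mistake. It can admit a generator whose success probability is too low, or exclude one whose success probability is high enough. Theorem 1 of Anonymous (2027) determines which cutoffs avoid the first mistake and which scores can avoid both.

The original proof treats these questions separately. For the first, it represents the convex envelope by a chord, citing the theory of moment sets for the reduction to two points. It then moves each null law to the boundary mean and applies Jensen's inequality to the envelope. For the second, it takes a limit of mixtures and compares the slopes of all chords across $p$. An excluded law is finally obtained by contradiction.

This note replaces those arguments with one construction: a nonincreasing line that lies below the score and touches it on both sides of $p$. The height of the line at $p$ is the optimal cutoff. The contact points carry an extremal law. An atom at any point where the score exceeds the line gives an excluded law.

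Appendix A contains the complete proof in four short steps. It uses no result from the source paper or from any other reference.

## 2 TARGET, DEFINITIONS, AND EARLIER ARGUMENTS

Fix $p\in(0,1)$, written $p^\star$ in the source, and a continuous nonincreasing score $\phi:[0,1]\to\mathbb R$. A *law* is a Borel probability distribution $P$ for $Q$ on $[0,1]$. A cutoff $c$ is *lossless* if

$$
\mathbb E_P\phi(Q)<c\quad\Longleftrightarrow\quad \mathbb E_PQ>p\qquad\text{for every law }P. \tag{1}
$$

It is *safe* if the forward implication holds. Put

$$
c^\star=\inf_{P:\,\mathbb E_PQ\le p}\mathbb E_P\phi(Q),\qquad 
\mathcal N_\phi=\{P:\mathbb E_P\phi(Q)\ge c^\star\}. \tag{2}
$$

By contraposition, $c$ is safe exactly when $c\le c^\star$. The lower convex envelope $\operatorname{co}\phi$ is the pointwise supremum of the convex functions below $\phi$. A test of $\mathcal N_\phi$ is *uniformly $\alpha$-valid* if it accepts, meaning that it issues a certificate, with probability at most $\alpha$ under each law in $\mathcal N_\phi$.

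Table 1 sorts earlier arguments by what they supply. The source's proof is the only one of the full theorem known to us, so the table also lists the closest components from which another could be assembled.

**Table 1: Earlier arguments and the work they leave for this theorem.**

| Argument | What it supplies | What remains |
|---|---|---|
| Anonymous (2027, Appendix A) | The full theorem, by the separate arguments described above | The two-point reduction, which it cites |
| Extreme points of moment sets (Winkler, 1988; Pinelis, 2012) | Reduction to laws with few atoms | Attainment, envelope, losslessness |
| Affine domination (Clerico, 2024, Theorem 1; Larsson et al., 2025, Theorem 3.1) | A bounding line, given a bound on expectations | Contact points and attainment, envelope, losslessness |
| Affine rigidity (Dimitriadis et al., 2022; Stroock, 2023) | Affinity from equalities between expectations | Passage from (1) to equalities, and the optimal cutoff |

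The ideas used below have clear antecedents. Solving a moment problem by a bounding function and a law on its contact set is classical (Kemperman, 1968). Kirkpatrick & Seidel (1986) find the edge of a planar convex hull over a given abscissa by testing on which side a trial slope touches. Beutler & Ross (1985) mix two optimizers at a critical Lagrange multiplier.

Closest to Step 1 of our proof, Li et al. (2026, Section 3.2) apply the intermediate value theorem to two restricted conjugates to find a bitangent between two convex pieces of a polynomial. Step 1 is that device applied to $[0,p]$ and $[p,1]$, with no convexity or smoothness. Step 3 detects a gap by placing an atom on it, as in the maximality argument of Clerico (2024). What this note adds is the observation that one such balancing, at the target $p$, yields every assertion of the theorem.

## 3 TARGET GEOMETRY FROM ONE LINE

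**Theorem 1** (Optimal cutoff and lossless scores; Anonymous, 2027)**.** *Let $p\in(0,1)$, and let $\phi:[0,1]\to\mathbb R$ be continuous and nonincreasing.*

*(i) The cutoff $c^\star$ equals $(\operatorname{co}\phi)(p)$. A law on at most two points attains the infimum in (2), and every $c>c^\star$ is unsafe.*

*(ii) A cutoff $c$ is lossless if and only if $\phi(q)=a-bq$ with $b>0$ and $c=a-bp$.*

*(iii) If $\phi$ is not strictly decreasing affine, then $\mathcal N_\phi$ contains a law with $\mathbb EQ>p$. Under this law, every uniformly $\alpha$-valid test of $\mathcal N_\phi$ accepts with probability at most $\alpha$, whatever the sample size.*

The proof finds numbers $\lambda\ge0$ and $k$, and points $x\le p\le y$ in $[0,1]$, such that

$$
\phi(q)=k-\lambda(q-p)+r(q),\qquad r\ge0,\qquad r(x)=r(y)=0. \tag{3}
$$

Every law then satisfies

$$
\mathbb E\phi(Q)=k-\lambda(\mathbb EQ-p)+\mathbb Er(Q). \tag{4}
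$$

When $\mathbb EQ\le p$, both corrections to $k$ are nonnegative, and both vanish for the mean-$p$ law on $\{x,y\}$. When $\mathbb EQ$ is just above $p$, an atom where $r>0$ outweighs the linear term. Appendix A gives the details.

### 3.1 Approximately lossless scores

Identity (4) also measures the loss in part (iii). Define the excluded margin

$$
\Delta=\sup\{\mathbb E_PQ-p:\ P\in\mathcal N_\phi\}.
$$

**Proposition 1** (Excluded margin and distance from the line)**.** *Take any decomposition (3) with $\lambda\ge0$, and let $\rho=\max r$. If $\lambda=0$, then $\Delta=1-p$. Otherwise,*

$$
\min\Big\{(1-p)^2,\ p(1-p)\frac{\rho}{\lambda}\Big\}\ \le\ \Delta\ \le\ \frac{\rho}{\lambda}. \tag{5}
$$

In particular, a score with $\Delta<(1-p)^2$ lies uniformly within $\lambda\Delta/[p(1-p)]$ of a line of slope $-\lambda<0$. The source computes an exact margin for the log score on a restricted support. The bounds in (5) are not exact in general, but they hold for every score in Theorem 1. They are proved in Appendix B and are not needed for the theorem.

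## 4 DISCUSSION AND CONCLUSION

Safety and losslessness are both properties of the remainder in (3). Its nonnegativity makes $k$ safe, and its zeros make $k$ optimal. When $\lambda>0$, the cutoff is lossless exactly when the remainder vanishes everywhere.

The construction also explains why the earlier machinery can be dropped. Two support points suffice because $p$ has two sides. Null laws need not be moved to the boundary because $\lambda\ge0$. The envelope enters only through its definition, and the excluded law is written down directly, on at most two points.

The hypotheses are used lightly. Continuity serves to attain two minima, and monotonicity serves only to give $\phi(1)=\min\phi$. Appendix A therefore proves Theorem 1, unchanged, for every bounded lower semicontinuous score minimized at $1$. This includes the step scores $\mathbf 1\{q<\tau\}$.

## A OPTIMAL CUTOFF AND LOSSLESS SCORES

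*Proof of Theorem 1.*

**Step 1: the line.** For $\lambda\ge0$, put

$$
h_\lambda(q)=\phi(q)+\lambda(q-p),\qquad D(\lambda)=\min_{[0,p]}h_\lambda-\min_{[p,1]}h_\lambda .
$$

The function $D$ is continuous, because $|h_\lambda-h_{\lambda'}|\le|\lambda-\lambda'|$ on $[0,1]$. Since $\phi(1)=\min\phi$,

$$
D(0)\ge0,\qquad D(\lambda)\le\phi(0)-\lambda p-\phi(1),
$$

and the last bound is negative for large $\lambda$. Hence $D(\lambda)=0$ for some $\lambda\ge0$. Let $k$ be the common value of the two minima, attained at $x\in[0,p]$ and $y\in[p,1]$. Setting $r=h_\lambda-k$ gives (3), and taking expectations gives (4).

**Step 2: part (i).** Let $P_0$ be the law on $\{x,y\}$ with mean $p$, which is a point mass if $x=p$ or $y=p$. By (4), every law with $\mathbb EQ\le p$ has $\mathbb E\phi(Q)\ge k$, with equality for $P_0$. Thus $c^\star=k$ is attained by $P_0$, and $P_0$ shows that every $c>k$ is unsafe.

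The line $k-\lambda(q-p)$ is a convex function below $\phi$ with value $k$ at $p$. Any convex $g\le\phi$ satisfies

$$
g(p)\le\mathbb E_{P_0}g(Q)\le\mathbb E_{P_0}\phi(Q)=k,
$$

where the first inequality is the definition of convexity. Hence $(\operatorname{co}\phi)(p)=k$.

**Step 3: part (iii).** Suppose $\phi$ is not strictly decreasing affine. By (3), either $\lambda=0$ or $r$ is positive somewhere. Put $w=p(1-p)$. In either case we can choose $z\in[0,1]$ and $0<\varepsilon\le(1-p)^2$ with $\lambda\varepsilon\le w\,r(z)$. Place mass $w$ at $z$ and mass $1-w$ at

$$
t=\frac{p+\varepsilon-wz}{1-w},
$$

which lies in $[0,1]$ because $w\le p+\varepsilon\le1-w$. This law has mean $p+\varepsilon>p$, and (4) gives

$$
\mathbb E\phi(Q)\ \ge\ k-\lambda\varepsilon+w\,r(z)\ \ge\ k=c^\star .
$$

It therefore belongs to $\mathcal N_\phi$. The bound $\alpha$ on its acceptance probability, at any sample size, is the definition of uniform validity.

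**Step 4: part (ii).** A lossless cutoff is safe, so it satisfies $c\le c^\star$. The law in Step 3 would then violate (1). Hence a lossless cutoff can exist only if $\phi(q)=a-bq$ with $b>0$.

For such a score, (1) says that $m>(a-c)/b$ is equivalent to $m>p$ for every mean $m\in[0,1]$. Since $0<p<1$, this holds exactly when $(a-c)/b=p$, that is, when $c=a-bp$. $\square$

## B THE EXCLUDED MARGIN

*Proof of Proposition 1.* Step 2 gives $k=c^\star$ for any decomposition (3) with $\lambda\ge0$. By (4), a law lies in $\mathcal N_\phi$ exactly when

$$
\lambda(\mathbb EQ-p)\le\mathbb Er(Q).
$$

If $\lambda=0$, every law qualifies, so $\Delta=1-p$.

Now let $\lambda>0$. The bound $\mathbb Er(Q)\le\rho$ gives $\Delta\le\rho/\lambda$. If $\rho=0$, the lower bound in (5) is zero and is attained by $P_0$. If $\rho>0$, choose $z$ with $r(z)=\rho$ and let $\varepsilon$ be the left side of (5). These choices meet the conditions of Step 3, which gives a law in $\mathcal N_\phi$ with mean $p+\varepsilon$. $\square$
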